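# Optimal stopping with an unknown probability of success: a short proof of the threshold rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note deals with a game that can be repeated, for a fixed positive fee, until it is either won or abandoned at a fixed terminal cost. The probability of losing a round is an unknown constant with an arbitrary prior distribution of positive mean. Horiguchi and Piunovskiy (2013) found an optimal policy and the minimal expected total cost. We prove their theorem in full, over all randomized history-dependent policies, from one counting identity and one application of the monotone convergence theorem. The proof uses neither the Bellman equation nor the monotonicity or convergence of the posterior means.

**Keywords:** optimal stopping, unknown transition probabilities, Bayesian method, threshold policy, rule of signs

## 1. Introduction

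We study a player who pays for each attempt at a game and learns the chance of success only by playing. The question is how many losses to accept before giving up. For a constant fee, a constant terminal cost and a general prior, the answer is Theorem 1 of Horiguchi and Piunovskiy (2013). Depending on the right endpoint of the support of the prior, one either never stops or stops after an explicit number of losses.

The original proof first shows that the posterior distributions concentrate at that endpoint and that their means increase to it. It then solves the Bellman equation, by successive approximations in one case, and by a contradiction argument and two backward inductions in the other.

The problem belongs to the monotone case of Chow and Robbins (1961); see Chapter 5 of Ferguson (2008) and the Doob decomposition treatment in Christensen and Irle (2017). In that theory, one has to verify both the monotonicity and the conditions for passing to an infinite horizon.

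The closest elementary work is Guo et al. (2026); see also Huang (2026) on bounded numbers of retries. In the proof of their Theorem 7, Guo et al. minimize the cost for a given non-increasing sequence of success probabilities by comparing neighbouring limits on the number of attempts. The shortest route to the theorem that we can assemble from these sources has five steps:

1. Show that the posterior mean of the probability of losing is non-decreasing.
2. Identify its limit as the endpoint of the support.
3. Reduce randomized policies to fixed limits on the number of attempts.
4. Compare neighbouring finite limits.
5. Treat the policy that never stops by passing to the limit.

The proof below has two steps. Lemma 1 writes the cost of every policy as one series, which can be minimized term by term; this replaces steps 3–5. Lemma 2 rescales the terms by powers of the break-even probability. A single monotone limit, formula (6), then yields the distinction between the two cases, the existence of the threshold and the signs of all the terms; this replaces steps 1 and 2. Section 2 fixes the model, Section 3 contains the proof, and Section 4 illustrates the method.

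The tools are classical. Lemma 1 is an identity of Wald's type, and the same counting appears in Lemma 1(a) and the proof of Corollary 8 of Guo et al. (2026). Dividing by a power at the point of sign change is the device behind Descartes' rule of signs and the variation diminishing property; see Part V of Pólya and Szegő (1976) and Karlin (1968). Our contribution is to use this device, together with its limit, in place of the whole analysis of the posterior distributions. No result from the cited works is needed in the proofs.

## 2. Problem statement

The process starts in state 0, meaning that the game has not been won. In this state, at time $t=0,1,2,\dots$, the player chooses one of two actions.

- Action $a_t=1$ stops the process at the cost $C$.
- Action $a_t=0$ plays round $t$ for the fee $c$. With probability $\eta$ the round is lost and the state remains 0. Otherwise the process moves to state 1, where no further costs arise.

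The parameter $\eta\in[0,1]$ is not observed and has the prior distribution function $F^0$.

**Assumption 1** *We have $c>0$, $C\in\mathbb R$ and $\int\eta\,dF^0(\eta)>0$.*

All integrals are over $[0,1]$, and $0^0=1$. Our $c$ and $C$ are the costs $c(0)$ and $C(0)$ of Horiguchi and Piunovskiy (2013), whose hypotheses imply Assumption 1.

A policy $\pi$ gives the probability of each action as a function of the observed history. Let $W(\pi,F)$ be its expected total cost when $\eta$ has distribution $F$. The Bellman function is
$$V(0,F)=\inf_\pi W(\pi,F).$$

Put $m_n=\int\eta^n\,dF^0(\eta)>0$. The likelihood of $n$ losses is proportional to $\eta^n$. Hence the posterior distribution after $n$ losses, that is, at the $(n+1)$-st observation of state 0, and its mean are
$$dF^n(\eta)=\frac{\eta^n\,dF^0(\eta)}{m_n},\qquad q_n=\frac{m_{n+1}}{m_n}.$$
In particular, with empty products equal to 1,
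$$\int\eta^k\,dF^n(\eta)=\frac{m_{n+k}}{m_n}=q_nq_{n+1}\cdots q_{n+k-1}.\tag{1}$$
Finally, let $q_\infty=\min\{y:\ F^0(y)=1\}$. This number is positive by Assumption 1.

## 3. Direct approach

Imagine that the player deposits $C$ in advance and gets it back on winning. Given $\eta$, a round then has the expected net cost $c-C(1-\eta)$. This suggests the quantities
$$d_k=\int\eta^k\,[c-C(1-\eta)]\,dF^0(\eta)=m_k\,[c-C(1-q_k)].\tag{2}$$

For a policy $\pi$, let $s_k\in[0,1]$ be the product of the probabilities that it assigns to action 0 at times $0,1,\dots,k$ along the history in which every round is played and lost. These numbers do not depend on $\eta$.

**Lemma 1** *For every policy $\pi$ and every $n\ge0$,*
$$W(\pi,F^n)=C+\frac1{m_n}\sum_{k=0}^\infty s_k\,d_{n+k},\tag{3}$$
*where both sides may equal $+\infty$.*

**Proof.** Let $N$ be the number of rounds played and $A$ the event that the game is won. Given $\eta$, round $k$ is played with probability $s_k\eta^k$, and it is played and won with probability $s_k\eta^k(1-\eta)$. By (1),
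$$E[N]=\sum_{k=0}^\infty s_k\frac{m_{n+k}}{m_n},\qquad P(A)=\sum_{k=0}^\infty s_k\frac{m_{n+k}-m_{n+k+1}}{m_n}\le1.$$
So the right-hand side of (3) equals $c\,E[N]+C\,[1-P(A)]$. If $E[N]=\infty$, both sides of (3) are $+\infty$. Otherwise the game almost surely ends with a win or a stop, so the total cost is $cN+C\,1_{A^c}$, and (3) follows. ∎

**Lemma 2** *(a) If $c\le C(1-q_\infty)$, then $d_k\le0$ for all $k$.*

*(b) If $c>C(1-q_\infty)$, then there is an integer $n^*\ge0$ such that*
$$d_k\le0\ \text{ for }k<n^*,\qquad d_k>0\ \text{ for }k\ge n^*.\tag{4}$$

**Proof.** If $C\le c$, then $c-C(1-\eta)\ge c\eta$ on $[0,1]$. Thus we are in case (b), and $d_k\ge c\,m_{k+1}>0$, so $n^*=0$.

Let $C>c$ and put $\theta=1-c/C\in(0,1)$. Then
$$c-C(1-\eta)=C(\eta-\theta),\tag{5}$$
so case (a) means $q_\infty\le\theta$, that is, $F^0(\theta)=1$.

As $k$ grows, $(\eta/\theta)^k(\eta-\theta)$ never decreases. It tends to $0$ if $\eta\le\theta$ and to $+\infty$ if $\eta>\theta$, and it is bounded below by $-1$. By monotone convergence,
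$$\frac{d_k}{\theta^k}=C\int\Big(\frac\eta\theta\Big)^k(\eta-\theta)\,dF^0(\eta)\ \ \uparrow\ \begin{cases}0&\text{in case (a),}\\+\infty&\text{in case (b).}\end{cases}\tag{6}$$
A non-decreasing sequence with limit $0$ is never positive. One with limit $+\infty$ becomes positive and stays so. ∎

**Theorem 1** (Horiguchi and Piunovskiy, 2013) *Let Assumption 1 hold.*

*(a) If $c\le C(1-q_\infty)$, then never stopping in state 0 is optimal, and for all $n\ge0$*
$$V(0,F^n)=\frac{c\displaystyle\int\frac{\eta^n}{1-\eta}\,dF^0(\eta)}{\displaystyle\int\eta^n\,dF^0(\eta)}.$$

*(b) If $c>C(1-q_\infty)$, then there is a smallest integer $n^*\ge0$ with $c>C(1-q_{n^*})$. It is optimal to continue at the first $n^*$ observations of state 0 and to stop at the next one. For $n\ge n^*$ we have $V(0,F^n)=C$, and for $n<n^*$*
$$V(0,F^n)=c\sum_{i=1}^{n^*-n}\ \prod_{k=0}^{i-2}q_{n+k}+C\prod_{k=0}^{n^*-n-1}q_{n+k}.$$

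**Proof.** In case (b), formula (2) shows that the integer $n^*$ of Lemma 2 is the one in the statement. In case (a), put $n^*=\infty$, so that (4) holds in both cases.

Start from $F^n$ and consider the policy that plays at most $r=\max\{n^*-n,0\}$ rounds. It has $s_k=1$ for $n+k<n^*$ and $s_k=0$ otherwise. By (4), this choice minimizes every term of (3) over $s_k\in[0,1]$. Hence the policy is optimal.

Given $\eta$, its expected cost is $c/(1-\eta)$ in case (a), where $\eta\le q_\infty<1$ almost surely. In case (b), it is $c\sum_{i=1}^{r}\eta^{i-1}+C\eta^r$. Integrating with respect to $F^n$ and using (1) gives the stated formulae. ∎

**Remark 1** Horiguchi and Piunovskiy compute $V$ as a minimal solution of the Bellman equation
$$v_n=\min\{c+q_nv_{n+1};\ C\},\qquad n\ge0.\tag{7}$$
Although the proof above does not need this fact, one can check directly that $v_n=V(0,F^n)$ is the only solution of (7) that is bounded below.

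The substitution $u_n=m_n(v_n-C)$ turns (7) into $u_n=\min\{d_n+u_{n+1};\,0\}$. For $v_n=V(0,F^n)$, formula (3) gives $u_n=\sum_{n\le k<n^*}d_k$, which satisfies this equation by (4).

Conversely, let $v$ be a solution that is bounded below. It is then bounded, since $v_n\le C$. Fix $n$, write $S_j=\sum_{k<j}d_{n+k}$, and iterate the equation:
$$u_n=\min\{S_0,\dots,S_{j-1},\ S_j+u_{n+j}\}.$$
If $m_k\to0$, then $u_{n+j}\to0$. Otherwise $d_k\to c\lim_k m_k>0$, so $S_j\to\infty$ while $u_{n+j}$ stays bounded. In both cases $u_n=\inf_jS_j$, which determines $v_n$.

## 4. Examples

**(a) Beta prior.** For the beta distribution with parameters $\nu_1,\nu_2>0$, we have $q_\infty=1$ and $1-q_n=\nu_2/(\nu_1+\nu_2+n)$. Theorem 1(b) gives the threshold found by Horiguchi and Piunovskiy (2013), which can be written as
$$n^*=\max\{0,\ \lfloor\nu_2C/c-\nu_1-\nu_2\rfloor+1\}.$$

**(b) Maximization.** Suppose that $c$ and $C$ are rewards and that $W(\pi,F^0)$ is to be maximized. In case (a) of Lemma 2, formula (3) shows that stopping at once is optimal. In case (b), the sequence $s_k$ is non-increasing, so (4) gives $s_kd_k\le s_{n^*}d_k$ for every $k$. With the convention $0\cdot\infty=0$, this yields
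$$W(\pi,F^0)\le(1-s_{n^*})\,C+s_{n^*}\int\frac{c}{1-\eta}\,dF^0(\eta).$$
Hence it is optimal either to stop at once or never to stop. This recovers the optimal policy in Remark 1 of Horiguchi and Piunovskiy (2013).

**(c) A fee depending on the parameter.** Let the fee be a measurable function $\gamma(\eta)$, bounded above and bounded away from zero. Assume that it is billed only after the game, so that it reveals nothing about $\eta$. Put $h(\eta)=\gamma(\eta)-C(1-\eta)$, and suppose that, for some $\theta\in(0,1)$, almost surely $h\le0$ on $[0,\theta]$ and $h>0$ on $(\theta,1]$.

The proof of Lemma 1 applies with $d_k=\int\eta^kh(\eta)\,dF^0(\eta)$. The functions $(\eta/\theta)^kh(\eta)$ are still non-decreasing in $k$. Therefore it is optimal to stop at the first $k$ with $d_k>0$, and never to stop if there is no such $k$.

For instance, let $C=6$, and let $\eta$ take the values $0,\frac12,1$ with equal probabilities and with fees $1,5,1$, respectively. Then $h$ takes the values $-5,2,1$, and it is optimal to play exactly one round. The posterior expected net costs $d_k/m_k$ begin with $-\frac23,\frac43,\frac65$ and are not monotone. Thus the rescaling argument also applies where the analogue of step 1 in the Introduction is false.
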